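# Partial information decomposition: how much must the redundancy bottleneck forget?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The redundancy bottleneck (RB) seeks a variable that predicts a target while hiding which of $n$ sources it came from. A source can be hidden by surrounding its outcome with decoys, which destroys no information, or by merging different outcomes. Here, we determine how much merging the RB requires. The answer changes abruptly at the value $\beta=1$ of the tradeoff parameter. For $\beta\ge1$, decoys alone are optimal and the RB is a convex problem. For $\beta<1$, relative accuracy $\epsilon$ is reached by merging at most $k$ outcomes at a time, where $\ln k=O(\beta^{-1}\ln(1/\epsilon)\ln(n/\epsilon))$ for equiprobable sources, whatever the alphabets. This order is optimal in all three parameters when $\beta$ is bounded away from 1. We also show that, at every $\beta<1$, two sources suffice to encode the information bottleneck and the privacy funnel. The two-source RB is therefore solvable in polynomial time for $\beta\ge1$ and NP-hard for every $\beta<1$, where it still admits an approximation scheme.

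## I. Introduction

When several parts of a system carry information about the same quantity, one often wishes to know how much of that information they share. The *partial information decomposition* (PID) calls this shared part redundancy [1]. One measure of it, *Blackwell redundancy*, is the information in the best channel that every source can simulate [2].

Kolchinsky [3] placed this measure at one end of a tradeoff modeled on the *information bottleneck* (IB) [4]. His *redundancy bottleneck* (RB) treats the identity of the source as a random variable. A bottleneck variable is rewarded for predicting the target and charged for leaking that identity. He proved that the resulting curve is concave, bounded the cardinality of the bottleneck variable, and gave an iterative algorithm that may stop at a local optimum.

The RB differs from the IB in one basic respect. In the IB, compression means forgetting something about the input. In the RB, leakage can be reduced without forgetting anything: a source can report its outcome in full, together with a made-up outcome for each of the other sources.

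In this paper, we ask how much the RB must forget. We measure this by the number of outcomes of one source that remain compatible with one value of the bottleneck variable. Our main result is that a bounded number suffices for any given relative accuracy, however large the sources and target are. We find the exact order of its logarithm. We also find a threshold at $\beta=1$. Above it nothing needs to be forgotten, and below it the RB is at least as general as the IB.

These results have computational consequences. They give convex programs that approach the global RB optimum at a rate independent of the alphabets, and they identify the values of $\beta$ at which the two-source problem is NP-hard.

Section II gives definitions and discusses earlier work. Section III states the structural results and works through two examples. Section IV treats algorithms, and Section V lists open questions. Proofs are collected in the Appendix.

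## II. Background

All variables are finite-valued, outcomes of zero probability are discarded, and information is measured in nats unless noted.

### A. Redundancy Bottleneck (RB)

A *system* consists of a target distribution $p_Y$, source channels $p_{X_1|Y},\dots,p_{X_n|Y}$, and a distribution $\nu$ over the sources with smallest entry $\nu_{\min}>0$. The source index $S$ and its outcome $Z$ are distributed as

$$p(y,s,z)=p_Y(y)\,\nu(s)\,p_{X_s|Y}(z|y).\tag{1}$$

A *bottleneck variable* is any $Q$ with $Q-(S,Z)-Y$. Its *prediction* is $I(Q;Y|S)$ and its *leakage* is $I(Q;S|Y)$. The RB curve and RB Lagrangian are [3]

$$I_{\rm RB}(R)=\max_Q\ I(Q;Y|S)\quad\text{where}\quad I(Q;S|Y)\le R,\tag{2}$$

$$F_{\rm RB}(\beta)=\max_Q\ I(Q;Y|S)-\frac1\beta I(Q;S|Y).\tag{3}$$

The maxima are attained. The curve is concave, and it rises from the Blackwell redundancy at $R=0$ to $I_{\max}:=I(Z;Y|S)$ [3].

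The prediction lost by $Q$ is $I_{\max}-I(Q;Y|S)=I(Z;Y|Q,S)$. Problem (3) is therefore equivalent to minimizing the nonnegative *cost*

$$C_\beta(Q):=I(Q;S|Y)+\beta\,I(Z;Y|Q,S),\tag{4}$$

whose minimum is $G(\beta):=\beta\,[I_{\max}-F_{\rm RB}(\beta)]$. The choice $Q=Z$ shows that $G(\beta)\le\ln n$.

We call $Q$ *$\epsilon$-optimal* if $C_\beta(Q)\le(1+\epsilon)G(\beta)$. Such a $Q$ comes within $\epsilon\min\{I_{\max},\beta^{-1}\ln n\}$ of the maximum in Eq. (3).

### B. Related Problems

Several tradeoffs in information theory have the form

$$\Psi_\lambda:=\max_{V:\,V-X-(U,W)}\ I(V;U)-\lambda\,I(V;W).\tag{5}$$

The IB Lagrangian is the case $W=X$, and the privacy funnel [5] is the case $U=X$. Bruno and Vaccaro proved that both are NP-hard [6]. Ref. [3] left open how the RB is formally related to the privacy funnel and similar objectives.

There is also a link to channel coding. The chain rule gives

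$$\beta I(Q;Y|S)-I(Q;S|Y)=I(Q;Y)-I(Q;S)-(1-\beta)I(Q;Y|S).\tag{6}$$

At $\beta=1$, this is the functional of Gel'fand and Pinsker [7] for a channel with state $S$ and input $Z$. Their auxiliary variable can be taken to be a Shannon strategy [8], meaning a map from states to inputs, and this leads to a Blahut–Arimoto algorithm [9]. Theorems 1 and 5 below carry these classical arguments over to the RB. They do not apply for $\beta<1$, which is the subject of our main results.

Our upper bound replaces a posterior distribution by the empirical distribution of a sample. This idea was used for games by Lipton, Markakis, and Mehta [10] and for signaling by Cheng et al. [11]. The latter obtain additive guarantees for objectives that are Lipschitz and noise stable. Here the likelihood ratios are unbounded and the guarantee is relative, so a different analysis is needed. For the IB, Hirche and Winter [12] bound the cardinality of near-optimal variables, with a bound that is exponential in the size of the target alphabet.

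## III. Decoys and Forgetting

Define the *width* of $Q$ as the largest support size of $p(z|q,s)$, over all pairs $(q,s)$ of positive probability. Width 1 means that $Z$ can be recovered from $Q$ and $S$. Width $k$ means that at most $\ln k$ nats about $Z$ have been forgotten.

### A. Lineups

Consider $n\times k$ tables $\ell$ whose row $s$ lists $k$ outcomes of source $s$, with repetitions allowed. Let $\hat\ell_s$ be the empirical distribution of row $s$. A *$k$-lineup* is a table-valued bottleneck variable $L$ such that

$$p(z|\ell,s)=\hat\ell_s(z).$$

In words, the true outcome is equally likely to be any entry in the row of the true source, and all other entries are decoys. A $k$-lineup has width at most $k$.

A lineup is specified by the weights $a_s(\ell)=p(\ell|s)$. These may be any nonnegative numbers that satisfy

$$\sum_\ell a_s(\ell)\,\hat\ell_s(z)=p_{X_s}(z)\qquad\text{for all }s,z,\tag{7}$$

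and the encoder is then $p(\ell|s,z)=a_s(\ell)\hat\ell_s(z)/p_{X_s}(z)$. Writing $\rho_{s,\ell}(y)=\sum_z\hat\ell_s(z)\,p(y|s,z)$, we have

$$I(L;Y|S)=\sum_{s,\ell}\nu(s)\,a_s(\ell)\,D(\rho_{s,\ell}\Vert p_Y),\tag{8}$$

$$I(L;S|Y)=\sum_{s,\ell,y}\nu(s)\,a_s(\ell)\rho_{s,\ell}(y)\ln\frac{a_s(\ell)\rho_{s,\ell}(y)}{\sum_t\nu(t)\,a_t(\ell)\rho_{t,\ell}(y)},\tag{9}$$

where $D$ is the Kullback–Leibler divergence. The prediction is linear in $a$, and the leakage is convex in $a$ by joint convexity of $D$. Finding the best $k$-lineup is thus a convex program.

### B. The Threshold at $\beta=1$

Let $R^*$ be the smallest leakage of a 1-lineup. For two sources, this is an unbalanced optimal transport problem in the semi-coupling form of Ref. [13].

**Theorem 1.** *For every $\beta\ge1$, some 1-lineup is optimal, and $F_{\rm RB}(\beta)=I_{\max}-R^*/\beta$. The RB curve first reaches $I_{\max}$ at $R=R^*$, and its slope is at least 1 on $[0,R^*]$.*

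The whole tradeoff therefore takes place in the range $\beta\le1$. Below the threshold, the problem is as general as Eq. (5).

**Theorem 2.** *Fix $0<\beta<1$. For every $(X,U,W)$, $\lambda>0$, and $\zeta>0$, there are a system of two equiprobable sources and explicit numbers $\Lambda^\circ$ and $\sigma>0$ such that*

$$\left|\frac{\beta F_{\rm RB}(\beta)-\Lambda^\circ}{\sigma}-\Psi_\lambda\right|\le\zeta .$$

*The system has $|\mathcal X_s|=2|\mathcal X|$ and $|\mathcal Y|=2+|\mathcal U|+|\mathcal W|$, and $1/\sigma$ is bounded by a polynomial in $|\mathcal Y|$, $\lambda$, and $1/\zeta$.*

In particular, every IB Lagrangian and every privacy funnel Lagrangian is a rescaled limit of two-source RB Lagrangians, at any prescribed $\beta<1$.

### C. Width Below the Threshold

Despite this generality, short lineups remain nearly optimal.

**Theorem 3.** *For every system, every $0<\beta<1$, and every $0<\epsilon\le1/10$, there is an $\epsilon$-optimal $k$-lineup with*

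$$\log_2k\le\frac4\beta\left(2+\ln\frac{2}{\epsilon\,\nu_{\min}}\right)\ln\left(1+\frac2\epsilon\right).\tag{10}$$

The bound does not involve the alphabets, the channels, or the target distribution. To prove it, we draw decoys from the posteriors of an optimal $Q$. The resulting lineup may leak more than $Q$, but it also predicts more. Whenever the extra leakage outweighs the extra prediction, doubling $k$ shrinks the extra prediction by a definite factor. This can happen only a bounded number of times.

The bound on $k$ grows faster than any power of $1/\epsilon$. The next result shows that this is unavoidable, even for variables that are not lineups.

**Theorem 4.** *Let $n\ge2$, $0<\beta<1$, and $0<\epsilon\le[(1-\beta)/5]^8$. There is a system of $n$ equiprobable sources in which every $\epsilon$-optimal bottleneck variable has width $k$ with*

$$\ln k\ge\frac{1-\beta}{48\,\beta}\,\ln\frac1\epsilon\,\ln\frac n\epsilon .\tag{11}$$

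Thus, for equiprobable sources, small $\epsilon$, and $\beta$ bounded away from 1, the worst-case width satisfies

$$\ln k=\Theta\!\left(\frac1\beta\,\ln\frac1\epsilon\,\ln\frac n\epsilon\right).$$

### D. Examples

**Example 1.** Let $Y$ be a uniform bit and take two equiprobable sources. Source 1 copies $Y$. Source 2 outputs an erasure "?" with probability $\alpha$ and copies $Y$ otherwise.

In a 1-lineup $(L_1,L_2)$, the event $L_1\ne Y$ has probability 0 under source 1 and at least $\alpha/2$ under source 2. Data processing gives $R^*\ge h(\alpha/4)-h(\alpha/2)/2$, where $h$ is the binary entropy.

This bound is attained. Source 2 reports $(z,z)$ when it sees a bit, and otherwise uses a fair bit as its decoy. Source 1 reports $(z,?)$ with probability $\alpha/(2-\alpha)$ and $(z,z)$ otherwise. Given $L_1=Y$, the two sources are then indistinguishable. At $\alpha=1/2$, the curve saturates at $R^*\approx0.138$ bits, while $Q=Z$ leaks $0.311$ bits.

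**Example 2.** Let $Y=(X_1,\dots,X_n)$, where the sources are equiprobable, independent, and uniform on $m\ge2$ symbols. By convexity and symmetry, the best 1-lineup uses uniform decoys. Given $L$ and $Y$, the source is uniform over the rows that match $Y$, so

$$R^*=\ln n-\mathbb E\ln\big(1+\mathrm{Bin}(n-1,1/m)\big).$$

This tends to $\ln m$ as $n\to\infty$. A constant $Q$ costs $\beta\ln m$. For any $\beta<1$ and large $n$, forgetting everything is therefore cheaper than forgetting nothing.

## IV. Algorithms

The iterative algorithm of Ref. [3] maps 1-lineups to 1-lineups. On them, its update does not depend on $\beta$ and reduces to

$$r^{(t+1)}(\ell|s,z)\propto\mathbf 1\{\ell_s=z\}\,\exp\sum_yp(y|s,z)\ln\omega^{(t)}(\ell|y),\tag{12}$$

where $\omega^{(t)}$ is the conditional distribution of $L$ given $Y$ under the encoder $r^{(t)}$.

**Theorem 5.** *If $r^{(0)}$ uses uniform decoys, then the leakage of $r^{(t)}$ is at most $R^*+t^{-1}\sum_s\ln|\mathcal X_s|$ for all $t\ge1$.*

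With this initialization, the algorithm converges to the global optimum for every $\beta\ge1$. The same threshold governs the complexity of the problem. Below, a system is given as an explicit table of rational probabilities.

**Theorem 6.** *Fix $n$, a rational $\nu$, and a rational $\beta>0$.*

*(a) If $\beta\ge1$, then $F_{\rm RB}(\beta)$ can be computed to within $\zeta$ in time polynomial in the input size and $\ln(1/\zeta)$.*

*(b) If $\beta<1$ and $\epsilon>0$ is fixed, then a bottleneck variable of cost at most $(1+\epsilon)G(\beta)+\zeta$ can be found in time polynomial in the input size and $\ln(1/\zeta)$.*

*(c) If $\beta<1$, there is $a>0$ such that computing $F_{\rm RB}(\beta)$ to within $|\mathcal Y|^{-a}$ is NP-hard for two equiprobable sources.*

## V. Discussion

We showed that near-optimal RB variables can be taken to be tables of decoys, and we determined how wide such variables must be. The RB passes through a threshold at $\beta=1$, from a convex problem to one that contains the IB and the privacy funnel.

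Several questions remain. The first is practical. The program for $k$-lineups has $n\prod_s|\mathcal X_s|^k$ variables, so it can be solved directly only for small $n$ and $k$. It would be useful to generate the relevant tables adaptively.

The second concerns the threshold. Our upper and lower bounds separate as $\beta\to1$, and we do not know exactly how the required width falls to 1 in that limit.

Finally, our guarantees hold at fixed $\beta$. At a fixed leakage $R$, the corresponding $\beta$ can shrink as the target grows, so Theorem 3 does not give an alphabet-free bound for the constrained problem (2).

## Appendix

We write $\Lambda(Q)$ for either side of Eq. (6) and call it the *score*. Thus $\Lambda(Q)=\beta I_{\max}-C_\beta(Q)$, and the largest score is $\beta F_{\rm RB}(\beta)$. We also write $\chi(u)=u\ln u-u+1\ge0$ and $x_+=\max\{x,0\}$.

We use a standard continuity bound. Suppose two distributions of $(A,A')$ are at total variation distance $\theta$, and $A$ takes at most $m$ values. Then their values of $H(A|A')$ differ by at most

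$$\theta\ln m+h(\theta)\le(2+\ln m)\sqrt\theta.\tag{A1}$$

To see this, write both as mixtures with a common component of weight $1-\theta$ and conditional entropy $H_0$. Each conditional entropy lies between $(1-\theta)H_0$ and $(1-\theta)H_0+\theta\ln m+h(\theta)$.

### Proof of Theorem 1

We first turn an arbitrary $Q$ into a $k$-lineup $L_k$. Given $Q=q$, fill each row $t$ with $k$ independent samples from $p(z|q,t)$, using $p_{X_t}$ if $p(q,t)=0$. Let $\mu_q$ be this product distribution on tables. Then overwrite a uniformly chosen entry of row $S$ with $Z$. This gives

$$p(\ell,z|q,s)=\mu_q(\ell)\,\hat\ell_s(z).\tag{A2}$$

Hence $p(z|\ell,q,s)=\hat\ell_s(z)$ does not depend on $q$. It follows that $L_k$ is a $k$-lineup and that $I(Z;Y|L_k,S)=I(Z;Y|L_k,Q,S)$. Eq. (A2) also gives $I(L_k;S|Q)=0$.

Define the extra prediction and the extra leakage,

$$g(k)=I(L_k;Y|Q,S),\qquad d(k)=I(L_k;S|Q,Y).$$

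By the chain rule, $I(Z;Y|L_k,S)=I(Z;Y|Q,S)-g(k)$ and $I(L_k;S|Y)\le I(Q;S|Y)+d(k)$. Therefore,

$$C_\beta(L_k)\le C_\beta(Q)+d(k)-\beta g(k).\tag{A3}$$

Since $I(L_k;S|Q)=0$, we also have

$$d(k)\le I(L_k;S,Y|Q)=g(k)\le I(Z;Y|Q,S).\tag{A4}$$

For $\beta\ge1$, these give $C_\beta(L_1)\le C_\beta(Q)$. A 1-lineup loses no prediction, so its cost is its leakage. Thus $G(\beta)=R^*$ and $I_{\rm RB}(R^*)=I_{\max}$.

Applying $C_1(Q)\ge R^*$ to an optimizer of Eq. (2) gives $I_{\max}-I_{\rm RB}(R)\ge R^*-R$. So the curve is below $I_{\max}$ for $R<R^*$, and every chord ending at $R^*$ has slope at least 1. By concavity, so does every chord within $[0,R^*]$. ∎

### Proof of Theorem 2

We give the construction for any $n\ge2$, since the proof of Theorem 4 uses it too.

*The system.* Fix $\delta\in(0,1)$ and $\eta_1,\eta_2\ge0$ with $\eta:=\eta_1+\eta_2\le1/2$. Independently draw $(X,U,W)$, a uniform $S\in\{1,\dots,n\}$, and a block label $B\in\{0,1,2\}$ with probabilities $1-\eta,\eta_1,\eta_2$. Generate $J$ and $Y'$ as follows.

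- If $B=0$, then $J$ is uniform on $\{1,\dots,n\}$ and $Y'=J$.
- If $B=1$, then $J=S$ and $Y'=U$.
- If $B=2$, then with probability $\delta$ we set $J=S$ and $Y'=W$. Otherwise, $J$ is uniform over the indices other than $S$, and $Y'$ is an independent sample from $p_W$.

Set $Y=(B,Y')$ and $Z=(J,X)$. Since $Y$ is independent of $S$, this has the form of Eq. (1). Note that $X$ is independent of $(S,J,B)$. By the chain rule,

$$\Lambda(Q)=\beta I(Q;B|S)+(1-\eta)\Lambda_0(Q)+\eta_1\Lambda_1(Q)+\eta_2\Lambda_2(Q),\tag{A5}$$

where $\Lambda_i$ is the score computed conditionally on $B=i$.

*Regular encoders.* Take channels $p_{V_j|X}$ for $j=1,\dots,n$. Let $V=(J',V_{J'})$, where $J'$ is an independent uniform index. Define $Q^V=(J,V')$, where $V'$ is drawn from $p_{V_J|X}(\cdot|X)$ if $J=S$, and independently from $p_{V_J}$ otherwise.

Given $J$, the variable $V'$ is independent of $(S,B)$. Hence $I(Q^V;B|S)=I(J;B|S)$, and

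$$\Lambda_0=\beta\ln n,\qquad\Lambda_1=\beta I(V;U)-\ln n,$$

$$\Lambda_2=I(V;W_\delta)-I(J;S|B=2)-(1-\beta)\,\delta\,I(V;W).$$

Here $W_\delta$ equals $W$ with probability $\delta$ and is an independent sample from $p_W$ otherwise. The last line uses the right side of Eq. (6). Let $\Lambda^\circ$ be the score of $Q=J$. Then

$$\Lambda(Q^V)=\Lambda^\circ+\eta_1\beta I(V;U)-\eta_2\big[(1-\beta)\delta I(V;W)-I(V;W_\delta)\big].\tag{A6}$$

*Rounding.* Put $m=\max\{n,|\mathcal U|,|\mathcal W|\}$ and $K=4\sqrt n\,(2+\ln m)\,\beta^{-1/4}$. We claim that, for every $Q$ of width $k$, there is a regular encoder with

$$\Lambda(Q)\le\Lambda(Q^V)+(K\eta)^{4/3},\qquad H(X|V)\le\ln k.\tag{A7}$$

Take $p_{V_j|X}(q|x)=p(q|S=j,J=j,X=x)$. The posterior of $X$ given $V=(j,q)$ is then $p(x|Q=q,S=j,J=j)$. It has at most $k$ support points, which gives the entropy bound.

In block 0, $\Lambda_0(Q)=\beta\ln n-c$, where $c=\beta H(J|Q,S)+I(Q;S|J)\ge0$. Since $S$ and $J$ are independent in this block,

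$$H(J|Q)\le H(J|Q,S)+I(Q;S|J)\le c/\beta.$$

The most probable value $\hat J(Q)$ of $J$ is wrong with probability at most $H(J|Q)$. Each pair $(s,j)$ has probability $n^{-2}$ in block 0, and $p(q|s,j)$ is the same in all blocks. Therefore,

$$\Pr(\hat J\ne j\,|\,s,j)\le n^2c/\beta,\qquad\Vert p_{Q|s,j}-p_{Q|j,j}\Vert_{\rm TV}\le n\sqrt{2c}.$$

The second bound follows from $D(p_{Q|s,j}\Vert p_{Q|J=j,B=0})\le n^2c$, Pinsker's inequality, and the triangle inequality.

In blocks 1 and 2, compare the distributions of $((\hat J,Q),S,Y')$ and $(Q^V,S,Y')$. Once $\hat J$ is replaced by $J$, they agree when $J=S$. When $J\ne S$, the variable $Y'$ is independent of $Q$ given $(S,J)$, so only $p_{Q|s,j}$ matters. Their distance is thus at most

$$\min\{1,\ n^2c/\beta+n\sqrt{2c}\}\le3n\sqrt{c/\beta}.$$

Each $\Lambda_i$ equals a constant plus $H(S|Q,Y')-\beta H(Y'|Q,S)$. By Eq. (A1), the scores of $Q$ and $Q^V$ in block 1 or 2 differ by at most $Kc^{1/4}$. Data processing gives $I(Q;B|S)\le I(J;B|S)$. Eq. (A5) now yields

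$$\Lambda(Q)-\Lambda(Q^V)\le-c/2+\eta Kc^{1/4}\le(K\eta)^{4/3},$$

where the last step maximizes over $c$. This proves Eq. (A7).

*Parameters.* Take $n=2$, $\eta_1=\sigma/\beta$, and $\eta_2=\sigma\lambda/[(1-\beta)\delta]$. Bounding $D$ by the chi-squared divergence gives $0\le I(V;W_\delta)\le\delta^2m$. Eqs. (A6) and (A7) then imply

$$0\le\frac{\beta F_{\rm RB}(\beta)-\Lambda^\circ}{\sigma}-\Psi_\lambda\le\frac{\lambda\delta m}{1-\beta}+\sigma^{1/3}K^{4/3}\left(\frac1\beta+\frac{\lambda}{(1-\beta)\delta}\right)^{4/3}.$$

Choose $\delta$ so that the first term is at most $\zeta/2$. Then choose $\sigma$ so that the second term is at most $\zeta/2$ and $\eta\le1/2$. Both can be reciprocals of polynomially bounded integers. ∎

### Proof of Theorem 3

Let $Q$ be optimal, write $G=G(\beta)$, and let $L_k$, $g$, and $d$ be as in the proof of Theorem 1. If $G=0$, then $L_1$ is optimal by Eqs. (A3) and (A4). Assume that $G>0$, and put $\tau=\epsilon/2\le1/20$.

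For fixed $(q,y)$, let $\pi_s=p(s|q,y)$. When $\pi_s>0$, Eq. (A2) gives $p(\ell|q,s,y)=\mu_q(\ell)\,\xi_s$, where

$$\xi_s=\frac1k\sum_{i=1}^k\frac{p(y|s,\ell_{s,i})}{p(y|q,s)}.$$

Under $\mu_q$, this is an average of $k$ independent, identically distributed, nonnegative variables of mean 1. Write $\mathrm{Ent}_\pi(\xi)=\sum_s\pi_s\xi_s\ln(\xi_s/\sum_t\pi_t\xi_t)$, with sums over the support of $\pi$. Then

$$g(k)=\mathbb E_{Q,Y}\sum_s\pi_s\,\mathbb E_\mu[\xi_s\ln\xi_s],\qquad d(k)=\mathbb E_{Q,Y}\,\mathbb E_\mu\,\mathrm{Ent}_\pi(\xi).$$

We compare both quantities with

$$\Delta_s:=\mathbb E_\mu(\sqrt{\xi_s}-1)^2=2-2\,\mathbb E_\mu\sqrt{\xi_s}\in[0,2].$$

*Step 1: the effect of doubling $k$.* For $x,x'\ge0$, not both zero, Pinsker's inequality gives

$$\frac{x\ln x+x'\ln x'}2-\frac{x+x'}2\ln\frac{x+x'}2\ge\frac{(x-x')^2}{4(x+x')}\ge\frac{(\sqrt x-\sqrt{x'})^2}4 .$$

Apply this to two independent copies of $\xi_s$, whose average is the corresponding variable for $2k$. The right side has mean $[2-2(\mathbb E_\mu\sqrt{\xi_s})^2]/4\ge\Delta_s/4$. Hence

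$$\mathbb E_{Q,Y}\sum_s\pi_s\Delta_s\le4\,[g(k)-g(2k)].\tag{A8}$$

*Step 2: an entropy inequality.* We use the argument behind Rothaus's lemma [14]. Put $f_s=\sqrt{\xi_s}-1$, $u_s=1+rf_s$, and $\phi(r)=\mathrm{Ent}_\pi(u^2)$. Then $\phi(0)=\phi'(0)=0$, and for $0\le r<1$,

$$\phi''(r)=2\,\mathbb E_\pi\!\left[f^2\ln\frac{u^2}{\mathbb E_\pi u^2}\right]+4\,\mathbb E_\pi f^2-\frac{4(\mathbb E_\pi uf)^2}{\mathbb E_\pi u^2}.$$

Since $u_s^2/\mathbb E_\pi u^2\le1/\pi_s$, integrating twice gives

$$\mathrm{Ent}_\pi(\xi)\le\sum_s\pi_s\left(2+\ln\frac1{\pi_s}\right)(\sqrt{\xi_s}-1)^2.\tag{A9}$$

*Step 3: small posterior probabilities.* The factor $\ln(1/\pi_s)$ is unbounded, so we charge its large values to the leakage of $Q$. We have

$$\ln\frac1{\pi_s}\le\ln\frac1{\tau\nu_{\min}}+\left(\ln\frac{\tau\nu(s)}{\pi_s}\right)_+ .$$

The function $\chi$ decreases on $[0,1]$, and $\chi(1/20)>2/e$. Using $\Delta_s\le2$, we get

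$$\pi_s\Delta_s\left(\ln\frac{\tau\nu(s)}{\pi_s}\right)_+\le\frac2e\,\tau\nu(s)\,\mathbf 1\{\pi_s<\tau\nu(s)\}\le\tau\,\nu(s)\,\chi\!\left(\frac{\pi_s}{\nu(s)}\right).$$

Summed over all $s$, the right side is $\tau D(\pi\Vert\nu)$. Its mean is $\tau I(Q;S|Y)\le\tau G$. Combining this with Eqs. (A8) and (A9) gives

$$d(k)\le A\,[g(k)-g(2k)]+\tau G,\qquad A:=8+4\ln\frac1{\tau\nu_{\min}}.\tag{A10}$$

*Step 4: iteration.* Put $v(k)=\beta g(k)+\tau G$. By Eq. (A4),

$$\tau G\le v(k)\le(1+\tau)G.$$

Suppose that $L_k$ is not $\epsilon$-optimal. Eq. (A3) then gives $d(k)>\beta g(k)+2\tau G$. By Eq. (A10), $A[g(k)-g(2k)]>v(k)$, and so

$$v(2k)<(1-\beta/A)\,v(k).$$

If this happens for $k=1,2,\dots,2^{j-1}$, then $\tau\le(1+\tau)e^{-\beta j/A}$. Hence $L_{2^j}$ is $\epsilon$-optimal for some $j\le(A/\beta)\ln(1+1/\tau)$, which is Eq. (10). ∎

### Proof of Theorem 4

Set

$$\delta=\min\{1/n,\sqrt\epsilon\},\qquad\kappa=\ln\frac1{8e\delta},\qquad\gamma=\frac2\kappa\ln\frac1{1-\beta}.$$

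The assumption on $\epsilon$ gives $\ln(1/\delta)\ge4\ln[5/(1-\beta)]$. Together with $\ln\frac1{1-\beta}\le\frac\beta{1-\beta}$, this yields

$$\gamma\le\frac12,\qquad\kappa\ge\frac12\ln\frac1\delta\ge\frac16\ln\frac n\epsilon,\qquad\frac1\gamma\ge\frac{(1-\beta)\kappa}{2\beta}.\tag{A11}$$

Define $\psi(x)=x$ for $0\le x\le1$ and $\psi(x)=1+\ln x$ for $x>1$. Checking the two cases shows that

$$\ln(v+x)\le v-1+\psi(x)\qquad\text{for }v>0,\ x\ge0.\tag{A12}$$

*A hash of random length.* Let $X$ be uniform on $\mathbb F_2^N$. Independently, let $t_0$ be exponential with rate $\gamma$, put $T=\min\{N,\lceil t_0/\ln2\rceil\}$, and let $M$ be a uniform binary $T\times N$ matrix of rank $T$. Define $W=(M,MX)$.

For any $V$ with $V-X-W$, put $u=-\ln p(X|V)$ and $b=2^Te^{-u}$. The likelihood ratio is

$$\xi:=\frac{p(W|V)}{p(W)}=2^T\sum_xp(x|V)\,\mathbf 1\{Mx=MX\}.$$

Given $T$, two distinct points collide under $M$ with probability at most $2^{-T}$. Therefore,

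$$\xi\ge b,\qquad\mathbb E[\xi\,|\,V,X,T]\le1+b.\tag{A13}$$

We now bound the quantity

$$\Gamma(V):=(1-\beta)I(V;W)-\mathbb E\,\psi(\delta b)$$

from below. The mutual information $I(V;W)$ is the mean of $\chi(\xi)$ under $p_Vp_W$, and $\chi(\xi)\ge\xi(\ln\xi-1)_+$. Also, $\ln b\ge t_0-u-(t_0-N\ln2)_+$, and $t_0$ is independent of $u$. Hence

$$I(V;W)\ge\mathbb E(\ln b-1)_+\ge\frac{e^{-\gamma}\,\mathbb Ee^{-\gamma u}-2^{-\gamma N}}\gamma .$$

In the other direction, $b\le2e^{t_0-u}$ gives

$$\mathbb E\,\psi(\delta b)\le\mathbb E\int_{-\infty}^\infty\gamma e^{-\gamma t}\,\psi(2\delta e^{t-u})\,dt=\frac{(2\delta)^\gamma\,\mathbb Ee^{-\gamma u}}{\gamma(1-\gamma)}\le\frac{(8\delta)^\gamma}\gamma\,\mathbb Ee^{-\gamma u}.$$

The last step uses $1/(1-\gamma)\le4^\gamma$ for $\gamma\le1/2$.

Our choice of $\gamma$ makes $(8\delta)^\gamma=e^{-\gamma}(1-\beta)^2$. So, in the resulting bound on $\Gamma(V)$, the coefficient of $\mathbb Ee^{-\gamma u}$ is $e^{-\gamma}\beta(1-\beta)/\gamma$. By Eq. (A11), this is at least $(1-\beta)^2\kappa/4$. Jensen's inequality then gives

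$$\Gamma(V)\ge\frac{(1-\beta)^2}4\,\kappa\,e^{-\gamma H(X|V)}-\frac{2^{-\gamma N}}\gamma.\tag{A14}$$

Fix $N$ so large that the last term is at most $\frac12\sqrt\epsilon\ln(1/\delta)$.

We next construct a system in which every $\epsilon$-optimal $Q$ of width $k$ yields a variable $V$ with

$$H(X|V)\le\ln k,\qquad\Gamma(V)\le\tfrac32\sqrt\epsilon\,\ln(1/\delta).\tag{A15}$$

*Case 1: $\delta=1/n$.* Let $(X_s,W_s)$ be $n$ independent copies of $(X,W)$, and let $Y=(W_1,\dots,W_n)$. Apply the definitions above with $X=Z$, $W=W_S$, and $V=(Q,S)$. Then $H(X|V)\le\ln k$ and $I(Q;Y|S)=I(V;W)$.

Put $\alpha_s=p(s|Q)$, and let $\xi_s$ be the likelihood ratio of $W_s$ for the value $(Q,s)$ of $V$. Then $p(Y|Q)/p(Y)=\sum_s\alpha_s\xi_s$.

Condition on $Q$, $S$, $Z$, and the length $T$ of $W_S$. Each $\xi_s$ with $s\ne S$ then has mean 1, and $\xi_S$ has mean at most $1+b$. Jensen's inequality gives

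$$I(Q;Y)-I(Q;S)=\mathbb E\ln\frac{\sum_s\alpha_s\xi_s}{n\alpha_S}\le\mathbb E\ln\left(\frac1{n\alpha_S}+\delta b\right)\le\mathbb E\,\psi(\delta b).$$

The last step uses Eq. (A12) and $\mathbb E[1/(n\alpha_S)]\le1$. By Eq. (6), $\Lambda(Q)\le-\Gamma(V)$. A constant variable has score 0, so

$$\Gamma(V)\le C_\beta(Q)-G(\beta)\le\epsilon\ln n.$$

This implies Eq. (A15).

*Case 2: $\delta=\sqrt\epsilon<1/n$.* Use the system from the proof of Theorem 2, with $U$ constant, $\eta_1=0$, and $\eta_2=\eta$. The choice $Q=Z$ loses no prediction and leaks nothing in block 0. Hence $G(\beta)\le\eta\ln n$.

Given an $\epsilon$-optimal $Q$, take $V$ from Eq. (A7). The likelihood ratio of $W_\delta$ given $V$ is $1-\delta+\delta\xi$. By Jensen's inequality, its logarithm has nonpositive mean when $W_\delta$ is an independent sample. Eqs. (A13) and (A12) therefore give

$$I(V;W_\delta)\le\delta\,\mathbb E\ln(1-\delta+\delta\xi)\le\delta\,\mathbb E\ln(1+\delta b)\le\delta\,\mathbb E\,\psi(\delta b).$$

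By Eqs. (A6) and (A7),

$$\epsilon\,\eta\ln n\ge C_\beta(Q)-G(\beta)\ge\Lambda^\circ-\Lambda(Q)\ge\eta\,\delta\,\Gamma(V)-(K\eta)^{4/3}.$$

Thus $\Gamma(V)\le\sqrt\epsilon\ln n+K^{4/3}\eta^{1/3}/\delta$. The constant $K$ does not depend on $\eta$ or $Q$, so a small enough $\eta$ gives Eq. (A15).

*Conclusion.* Eqs. (A11), (A14), and (A15) give

$$\frac{(1-\beta)^2}4\,\kappa\,k^{-\gamma}\le2\sqrt\epsilon\,\ln\frac1\delta\le4\sqrt\epsilon\,\kappa.$$

Hence $k^{-\gamma}\le16\sqrt\epsilon/(1-\beta)^2\le\epsilon^{1/4}$, so $\ln k\ge\ln(1/\epsilon)/(4\gamma)$. Substituting Eq. (A11) gives Eq. (11). ∎

### Proof of Theorem 5

We follow Arimoto's argument [15]. For the encoder $r$ of a 1-lineup, let $I_r$ be its leakage and let $\omega_r$ be the conditional distribution of $L$ given $Y$. Define

$$\mathcal L(r,\omega):=\mathbb E_r\ln\frac{r(L|S,Z)\,p(Z|S,Y)}{\omega(L|Y)}=I_r+D(\omega_r\Vert\omega),$$

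where conditional divergences are averaged under $p$. The form of Eq. (12) implies that, for every such $r$,

$$\mathcal L(r,\omega^{(t)})=\mathcal L(r^{(t+1)},\omega^{(t)})+D(r\Vert r^{(t+1)}).$$

Taking $r=r^{(t)}$ shows that the leakage does not increase with $t$.

Now take an optimal $r^*$ and write $D_t=D(r^*\Vert r^{(t)})$. Data processing gives $D(\omega_{r^*}\Vert\omega^{(t)})\le D_t$, so

$$I_{r^{(t+1)}}\le\mathcal L(r^{(t+1)},\omega^{(t)})\le R^*+D_t-D_{t+1}.$$

Summing over iterations and using monotonicity gives $t\,(I_{r^{(t)}}-R^*)\le D_0\le\sum_s\ln|\mathcal X_s|$. ∎

### Proof of Theorem 6

For fixed $n$ and $k$, Eq. (7) defines a rational polytope of polynomial size. The cost is convex on it, can be evaluated efficiently, and has the modulus of continuity given by Eq. (A1). The ellipsoid method [16] therefore minimizes it to within $\zeta$ in time polynomial in the input size and $\ln(1/\zeta)$. Part (a) follows from Theorem 1. Part (b) follows by trying every $k$ allowed by Theorem 3.

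For part (c), we reduce from unweighted Max-Cut, which is NP-hard [17]. Take a graph with $E\ge1$ edges, oriented arbitrarily, and let $E^*$ be the size of its largest cut. Draw a uniform edge, a uniform endpoint $W$ of that edge, and an independent uniform sign $\Sigma$. Let $X=(W,\Sigma)$. Let $U$ consist of the edge together with $\Sigma$ if $W$ is its tail, or $-\Sigma$ if $W$ is its head. Then $H(U)=\ln(2E)$.

For an assignment $c$ of signs to the vertices, consider the distribution of $X$ in which $W\sim p_W$ and $\Sigma=c(W)$. Under it, the edge is uniform. The sign in $U$ is determined on cut edges and uniform on the others. So the entropy of $U$ is $\ln(2E)-\mathrm{cut}(c)\ln2/E$.

For a maximum cut $c$, the variable $V=\Sigma\,c(W)$ is independent of $W$, and its two posteriors are the distributions for $c$ and $-c$. Hence $\Psi_\lambda\ge E^*\ln2/E$.

Conversely, an optimal $V$ has nonnegative objective, so $I(V;W)\le\ln(2E)/\lambda$. Replace $p_{VW}$ by $p_Vp_W$, keeping $p_{\Sigma|VW}$ (chosen arbitrarily where undefined) and $p_{U|X}$. By Pinsker's inequality, this moves the joint distribution by at most $\theta=\sqrt{\ln(2E)/(2\lambda)}$.

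Every posterior of $X$ is now a mixture of the distributions above. Concavity of entropy gives $H(U|V)\ge\ln(2E)-E^*\ln2/E$ for the modified distribution. By Eq. (A1),

$$0\le\Psi_\lambda-\frac{E^*\ln2}E\le\big(2+\ln(2E)\big)\sqrt\theta .$$

Choose an integer $\lambda$, polynomial in $E$, that makes the right side at most $1/(10E)$. Apply Theorem 2 with $\zeta=1/(10E)$. The resulting system is rational and can be built in polynomial time, and $\Lambda^\circ$ can be evaluated efficiently.

An estimate of $F_{\rm RB}(\beta)$ to within $\sigma/(10E)$ now determines $E^*\ln2/E$ to within $3/(10E)$, and hence determines the integer $E^*$. Finally, $\sigma/(10E)\ge|\mathcal Y|^{-a}$ for a constant $a$ that depends only on $\beta$. ∎

## References

[1] P. L. Williams and R. D. Beer, Nonnegative decomposition of multivariate information, arXiv:1004.2515 (2010).

[2] A. Kolchinsky, A novel approach to the partial information decomposition, Entropy **24**, 403 (2022).

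[3] A. Kolchinsky, Partial information decomposition: redundancy as information bottleneck, arXiv:2405.07665 (2024).

[4] N. Tishby, F. Pereira, and W. Bialek, The information bottleneck method, 37th Allerton Conference (1999).

[5] A. Makhdoumi, S. Salamatian, N. Fawaz, and M. Médard, From the information bottleneck to the privacy funnel, IEEE Information Theory Workshop (2014).

[6] R. Bruno and U. Vaccaro, The information bottleneck and the privacy funnel are NP-hard, arXiv:2610.22272 (2026).

[7] S. I. Gel'fand and M. S. Pinsker, Coding for channel with random parameters, Problems of Control and Information Theory **9**, 19 (1980).

[8] C. E. Shannon, Channels with side information at the transmitter, IBM Journal of Research and Development **2**, 289 (1958).

[9] F. Dupuis, W. Yu, and F. M. J. Willems, Blahut–Arimoto algorithms for computing channel capacity and rate-distortion with side information, IEEE International Symposium on Information Theory (2004).

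[10] R. J. Lipton, E. Markakis, and A. Mehta, Playing large games using simple strategies, ACM Conference on Electronic Commerce (2003).

[11] Y. Cheng, H. Y. Cheung, S. Dughmi, E. Emamjomeh-Zadeh, L. Han, and S.-H. Teng, Mixture selection, mechanism design, and signaling, arXiv:1508.03679 (2015).

[12] C. Hirche and A. Winter, An alphabet-size bound for the information bottleneck function, IEEE International Symposium on Information Theory (2020).

[13] L. Chizat, G. Peyré, B. Schmitzer, and F.-X. Vialard, Unbalanced optimal transport: dynamic and Kantorovich formulations, Journal of Functional Analysis **274**, 3090 (2018).

[14] O. S. Rothaus, Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities, Journal of Functional Analysis **64**, 296 (1985).

[15] S. Arimoto, An algorithm for computing the capacity of arbitrary discrete memoryless channels, IEEE Transactions on Information Theory **18**, 14 (1972).

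[16] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer, 1988).

[17] M. R. Garey, D. S. Johnson, and L. Stockmeyer, Some simplified NP-complete graph problems, Theoretical Computer Science **1**, 237 (1976).
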